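\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{The Limits of Monitoring Static Fairness\\ on Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness monitor watches one run of an unknown Markov chain and maintains a confidence interval for an expression over its transition probabilities. We determine how narrow this interval can be. Suppose the expression is linear and involves $k$ states, where state $i$ has weight $c_i$ and has been visited $n_i$ times, and let $V=\sum_i c_i^2/n_i$. The best radius that can be guaranteed for all such expressions, with confidence $1-\delta$ at each time point, is $\Theta(\sqrt{V\log(k/\delta)})$. The term $\log k$ is absent for independent samples. We prove that no monitor can avoid it, even on finite, fully observed chains. The upper bound rests on a time-uniform Hoeffding inequality for polynomial expressions, which uses the observed visit counts, retains Hoeffding's constant, and needs no mixing time. For equal weights, and up to logarithms, it improves the radius of Henzinger, Karimi, Kueffner, and Mallik by a factor between $\sqrt k$ and $k$. We also show that the memory optimization in their monitor is unsound: it can make the verdict wrong with probability arbitrarily close to one.
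\end{abstract}

\section{Introduction}

Whether a deployed decision-maker is biased often has to be judged from its behavior alone. Runtime monitors do this by reading its decisions one at a time and reporting an interval that should contain the true value of a fairness measure. The width of the interval determines how many people are affected before a bias can be demonstrated.

Henzinger, Karimi, Kueffner, and Mallik~\cite{static,cav} build such monitors for systems modeled by unknown Markov chains (MCs). They express fairness by \emph{probabilistic specification expressions} (PSEs), which are arithmetic expressions over transition probabilities. A monitor is \emph{pointwise sound} if each of its verdicts is correct with probability $1-\delta$, and \emph{uniformly sound} if, with that probability, all of them are.

The obvious way to monitor a PSE is to estimate each variable separately and use interval arithmetic~\cite{av}. As observed in~\cite[Sec.~6.4]{static}, this loses accuracy twice: the radii of the terms add up, and $\delta$ has to be divided among the terms. The monitor of~\cite{static} avoids the second loss, but it keeps the first when the terms belong to different states. For a sum over $k$ states with weights $c_i$ and visit counts $n_i$, compare
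\[
\Big(\sum_i c_i\Big)\sqrt{\frac{\log(2/\delta)}{2\min_i n_i}}
\qquad\text{and}\qquad
\sqrt{\frac{\log(2/\delta)}{2}\sum_i\frac{c_i^2}{n_i}}.
\]
On the left is their pointwise radius. On the right is the radius that Hoeffding's inequality gives for independent samples of fixed sizes. It suffers neither loss: the errors add in \emph{quadrature}, and there is no union bound. In a Markov chain, however, the counts depend on the very outcomes that are being averaged. We show that the first loss can nevertheless be removed completely, and that no monitor can remove both.

We make the following contributions.
\begin{enumerate}
\item \textbf{A lower bound for all monitors.} There are linear PSEs on which every pointwise sound monitor exceeds the quadrature radius by a factor $\Omega(\sqrt{\log k})$, for fixed $\delta$ (Theorem~\ref{thm:lower}).
\item \textbf{A matching pointwise sound monitor.} For linear PSEs, replacing $\log(1/\delta)$ by $O(\log(k/\delta))$ is enough (Theorem~\ref{thm:pointwise}). This settles the optimal radius up to an absolute constant (Corollary~\ref{cor:main}).
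\item \textbf{A uniformly sound monitor.} For every division-free PSE we prove a Hoeffding inequality that holds with the random visit counts, at all times at once (Theorem~\ref{thm:hoeffding}). It gives the quadrature radius up to an iterated logarithm (Theorem~\ref{thm:uniform}).
\item \textbf{A counterexample.} The reshuffling by which the MC monitor of~\cite{static} bounds its memory invalidates both of its soundness guarantees (Theorem~\ref{thm:shuffle}).
\end{enumerate}

\subsection{Motivating Examples}\label{sec:examples}

\noindent\textbf{Lending with many strata:}
Conditional statistical parity~\cite{corbett} compares applicants from groups $A$ and $B$ who agree on legitimate attributes, such as the credit score. With $k/2$ equally weighted strata, it is measured by the PSE
\[
\tfrac2k\textstyle\sum_{s}\big(\rho(\mathit{yes}\mid (A,s))-\rho(\mathit{yes}\mid (B,s))\big).
\]
After $n$ visits to each state, the radius in~\cite{static} has order $1/\sqrt n$ and ours has order $1/\sqrt{kn}$, ignoring logarithms. The same accuracy is thus reached with about $k$ times fewer applicants.

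\smallskip
\noindent\textbf{A review process with repeated attempts:}
An application goes through $k$ stages and is resubmitted at each stage until it passes. Each attempt succeeds with probability $1/2$. After one application has finished, the empirical pass rate of a stage is $1/G$ for a geometric variable $G$, and $\expe(1/G)=\log2$. The sum of the empirical rates is therefore off by about $0.19k$, whereas quadrature would allow only $O(\sqrt k)$. Ordinary empirical frequencies cannot give the accuracy we want.

\subsection{Related Work}

Fairness monitoring with interval arithmetic is due to Albarghouthi and Vinitsky~\cite{av}, and Cano et al.~\cite{cano} survey later developments. Mixing-free intervals for single transition probabilities appear in Hsu et al.~\cite{hsu}. The recent construction of Kueffner et al.~\cite{kmww} takes a product of confidence sequences, one for each row of the transition matrix. Applied to a sum over several rows, these methods add the radii.

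The mixture martingales of Kaufmann and Koolen~\cite{kk} pool evidence across rows. Their threshold grows linearly in $k$, so projecting the pooled region on a sum loses a factor $\sqrt k$ against quadrature. Truncating all rows to a common length loses up to $\sqrt k$ when the counts are unbalanced. Spertus et al.~\cite{spertus} give sequential tests for stratified means, though to our knowledge without a quadrature bound in the realized counts. Concentration inequalities such as Paulin's~\cite{paulin} need the mixing time, and the mixing-free bounds of Bensimon et al.~\cite{bensimon} concern the whole matrix under a divergence loss. We know of no earlier lower bound that separates fully observed chains from independent samples in the way Theorem~\ref{thm:lower} does.

Our upper bounds use several classical ideas. The exchangeability of all exits from a state except the last (Lemma~\ref{lem:urn}) comes from the BEST theorem~\cite{best} and is the basis of Zaman's urn model~\cite{zaman} for Markov exchangeability~\cite{df}. Discarding the final observation to remove bias goes back to Haldane~\cite{haldane}, and conditioning first-visit estimators on transition counts is studied in~\cite{go,counts}. Reverse martingales of averages are used by Berk~\cite{berk}, Serfling~\cite{serfling}, and Manole and Ramdas~\cite{mr}, and we use stitching as in Howard et al.~\cite{howard}. What we add is that the averages of all states form reverse martingales for one common filtration, in which the visit counts are predictable.

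\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown.

\subsection{Markov Chains}

We use the class of MCs from~\cite[Sec.~6]{static}.

\begin{assumption}\label{ass}
The path $S_1,S_2,\dots$ is generated by an irreducible, positively recurrent MC on a countable state space. Its transition matrix $M$ and initial distribution are arbitrary and unknown.
\end{assumption}

\paragraph{Successor arrays.}
Let $N_i(t)$ count the occurrences of $i$ among $S_1,\dots,S_t$, and let $Z_{i,r}$ be the state that follows the $r$-th visit to $i$. The chain can be generated by drawing $S_1$ and all the $Z_{i,r}$ independently, with $\prob(Z_{i,r}=j)=M_{ij}$, and setting $S_{t+1}=Z_{S_t,N_{S_t}(t)}$~\cite{billingsley}. We call $Z_{i,1},Z_{i,2},\dots$ the \emph{row} of $i$.

\subsection{Specifications and Monitors}

\paragraph{Specifications.}
A PSE $\varphi$ is an arithmetic expression over real constants and variables $\rho(j\mid i)$. Its value $\varphi(M)$ is obtained by substituting $M_{ij}$ for $\rho(j\mid i)$. The states $i$ that occur behind the bar are \emph{monitored}, and we number them $1,\dots,k$. We consider division-free PSEs; as in~\cite{static}, a quotient can be handled by combining intervals for its numerator and denominator.

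Let $d_i\ge1$ bound the degree of $\varphi$ in the variables of state $i$. A \emph{kernel} for $\varphi$ is a bounded function $h$ with $d_i$ arguments for each $i\in[k]$, symmetric in the arguments of each $i$, such that
\[
\expe\, h\big((Z_{i,r})_{i\in[k],\,r\in[d_i]}\big)=\varphi(M)\quad\text{for all } M.
\]
To obtain one, expand $\varphi$ into monomials. In each monomial, replace the $r$-th factor belonging to $i$, say $\rho(j\mid i)$, by the indicator of $Z_{i,r}=j$. Then symmetrize. The \emph{weight} $c_i>0$ is a number such that changing one argument of state $i$ changes $h$ by at most $c_i/d_i$.

A PSE is \emph{linear} if it has the form $\sum_{i,j}f_i(j)\rho(j\mid i)$. In this case we take $d_i=1$, $h=\sum_if_i(Z_{i,1})$, and $c_i=\max f_i-\min f_i$.

\paragraph{Monitors.}
A monitor maps each finite path to a closed interval, whose \emph{radius} is half its length. We write $I_t$ for the output on $S_1,\dots,S_t$. Our lower bounds allow randomization and unlimited resources.

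\begin{definition}[Soundness~\cite{static}]
A monitor is $\delta$ \emph{pointwise sound} if $\prob(\varphi(M)\notin I_t)\le\delta$ for every $t$ and every MC satisfying Assumption~\ref{ass}. It is $\delta$ \emph{uniformly sound} if $\prob(\exists t:\varphi(M)\notin I_t)\le\delta$ for every such MC.
\end{definition}

\paragraph{The benchmark.}
A monitored state $i$ is \emph{unready} at time $t$ if fewer than $d_i$ transitions out of it have been observed. Define
\[
n_i(t)=\max\{N_i(t)-1,\,d_i\},\qquad
V_t=\sum_{i=1}^k\frac{c_i^2}{n_i(t)-\frac12},\qquad
B_t=\sum_{i\text{ unready}}c_i .
\]
For linear PSEs, $V_t$ agrees with $\sum_ic_i^2/N_i(t)$ up to a factor of $4$ once all monitored states have been visited. The term $B_t$ accounts for the states about which nothing is known yet.

\begin{problem}\label{prob}
Determine the infimum $\kappa(k,\delta)$ of all $\kappa$ such that every linear PSE with at most $k$ monitored states has a $\delta$ pointwise sound monitor whose radius never exceeds $\kappa\cdot(\sqrt{V_t}+B_t)$.
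\end{problem}

\section{Monitoring PSEs with Errors in Quadrature}

\subsection{Key Idea}

The bias in the second example of Section~\ref{sec:examples} is caused by the last exit from each stage. We therefore count an exit from $i$ only after the chain has \emph{returned} to $i$. The \emph{urn} of $i$ at time $t$ is the multiset $\{Z_{i,r}: r<N_i(t)\}$ of these exits.

Now run time backward. A step from $t+1$ to $t$ can change only the urn of $S_{t+1}$, and it removes a uniformly random element from that urn. The average of the urn is thus preserved in expectation, and it is known beforehand which urn shrinks. When an urn shrinks from size $n+1$ to size $n$, the estimate ranges over an interval of length $c_i/n$. The squares of these lengths sum to at most $V_t$, however the steps of different states are interleaved.

\subsection{Monitoring Algorithm}

\paragraph{Point estimate.}
Let $U_t$ be the average of $h$ over all ways of choosing, for each $i\in[k]$, $d_i$ of the first $n_i(t)$ entries of row $i$. All these entries have been observed, except in unready rows. The monitor computes $\widehat U_t$, in which the missing entries are replaced by a fixed state. By the definition of the weights,
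\begin{equation}\label{eq:fill}
|\widehat U_t-U_t|\le B_t .
\end{equation}

Algorithm~\ref{alg} maintains the necessary counts deterministically, with a number of registers linear in the size of $\varphi$. If all $d_i=1$, then $\widehat U_t$ is just $\varphi$ evaluated at the frequencies among the first $n_i(t)$ entries of each row. In general it is evaluated monomial by monomial, with falling factorials of the counts in place of powers.

\begin{algorithm}
\caption{Update on observing state $s$ after state $s'$. Counters start at $0$, and $K_{ij}$ is stored only if $\rho(j\mid i)$ occurs in $\varphi$.}\label{alg}
\begin{algorithmic}[1]
\If{$s'\in[k]$} $\mathit{last}_{s'}\gets s$ \Comment{hold back the latest exit}
\EndIf
\If{$s\in[k]$}
  \If{$N_s\ge1$} $K_{s,\mathit{last}_s}\gets K_{s,\mathit{last}_s}+1$ \Comment{move it to the urn}
  \EndIf
  \State $N_s\gets N_s+1$;\quad $\mathit{last}_s\gets\bot$
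\EndIf
\State \Return $[\widehat U_t-\varepsilon_t,\ \widehat U_t+\varepsilon_t]$
\end{algorithmic}
\end{algorithm}

\paragraph{Confidence interval.}
Both choices of the radius $\varepsilon_t$ come from the following inequality.

\begin{theorem}\label{thm:hoeffding}
Let $\varphi$ be a division-free PSE and let Assumption~\ref{ass} hold. For all $\lambda\in\mathbb R$ and $x>0$,
\begin{equation}\label{eq:line}
\prob\Big(\exists t:\ \lambda\big(U_t-\varphi(M)\big)\ge\tfrac18\lambda^2V_t+x\Big)\le e^{-x}.
\end{equation}
Consequently, for all $v,x>0$,
\begin{align}
\prob\Big(\exists t:\ V_t\le v,\ |U_t-\varphi(M)|\ge\sqrt{vx/2}\Big)&\le2e^{-x},\label{eq:tail}\\
\prob\Big(\exists t:\ \tfrac v2\le V_t\le 2v,\ |U_t-\varphi(M)|\ge\tfrac34\sqrt{V_tx}\Big)&\le2e^{-x}.\label{eq:epoch}
\end{align}
\end{theorem}

Inequality~\eqref{eq:tail} is the bound of Hoeffding and McDiarmid~\cite{hoeffding,mcdiarmid} for independent samples, with the sample sizes replaced by $n_i(t)-\frac12$.

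\begin{theorem}\label{thm:uniform}
For every division-free PSE, Algorithm~\ref{alg} is $\delta$ uniformly sound with
\[
\varepsilon_t=B_t+\frac34\sqrt{V_t\log\frac{2(j_t+1)(j_t+2)}{\delta}},
\qquad j_t=\Big\lfloor\log_4\frac{V_1}{V_t}\Big\rfloor .
\]
\end{theorem}

\begin{theorem}\label{thm:pointwise}
For every linear PSE with $k$ monitored states, Algorithm~\ref{alg} is $\delta$ pointwise sound with
\[
\varepsilon_t=B_t+\tfrac43\sqrt{V_t\log(32k/\delta)} .
\]
\end{theorem}

\subsection{Technical Proofs of Correctness}

We first construct the reverse filtration, then bound a single backward step, and finally derive the three theorems.

\paragraph{The reverse filtration.}
Let $\cH_t$ be the $\sigma$-algebra generated by $S_1$, $S_t$, the counts and urns of all states at time $t$, and all entries $Z_{i,r}$ with $r\ge N_i(t)$. It hides only the order within each urn.

We have $\cH_{t+1}\subseteq\cH_t$. Indeed, $\cH_t$ determines the next state $i=Z_{S_t,N_{S_t}(t)}$, and the only possible change to the urns is that the urn of $i$ gains $Z_{i,N_i(t)}$. The estimate $U_t$ is $\cH_t$-measurable, because it is symmetric in the first $n_i(t)\ge N_i(t)-1$ entries of each row.

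The next lemma is essentially known~\cite{best,zaman}. We prove it in the form we need.

\begin{lemma}\label{lem:urn}
Given $\cH_t$, the sequences $(Z_{i,r})_{r<N_i(t)}$ are independent, uniformly random orderings of their urns.
\end{lemma}

\begin{proof}
Fix a state $s$ and counts $(N_i)$ with sum $t$. Consider the finite group that permutes the entries $r<N_i$ within each row $i$. It preserves the law of the array. It suffices to show that it also preserves the event $A=\{S_t=s,\ N_i(t)=N_i\text{ for all }i\}$, since on $A$ conditioning on $\cH_t$ then amounts to averaging over the group.

Take an array in $A$, and view the $t-1$ entries read by its path as the edges of a directed multigraph. At state $i$, out-degree minus in-degree equals $\mathbf 1\{i=S_1\}-\mathbf 1\{i=s\}$. Permute the rows and walk from $S_1$ until an entry outside this multigraph is needed. By the degree condition, the walk halts at $s$. Hence the unused edges have equal in- and out-degree at every state, and none of them leaves $s$.

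Suppose an unused edge leaves some $i\ne s$. Rows are read in order, so the last exit $Z_{i,N_i}$, which the permutation did not move, is unused too. Its target then has an unused outgoing edge, and we can repeat the argument. Along last exits, the time of the last visit on the original path strictly increases. We therefore arrive at $s$, which is a contradiction. So the new walk uses all $t-1$ edges, and the permuted array lies in $A$.
\end{proof}

\paragraph{One backward step.}

\begin{lemma}\label{lem:step}
$V_t$ is $\cH_{t+1}$-measurable. Given $\cH_{t+1}$, the variable $U_t$ has mean $U_{t+1}$ and lies in an interval of length at most $\sqrt{V_t-V_{t+1}}$.
\end{lemma}

\begin{proof}
The counts at time $t$ are obtained from those at time $t+1$ by removing one visit to $i=S_{t+1}$. This proves the first claim. If no $n_j$ changes, then $U_t=U_{t+1}$ and $V_t=V_{t+1}$.

Otherwise $n_i(t)=n\ge d_i$ and $n_i(t+1)=N_i(t+1)-1=n+1$. Then $U_t$ is computed from the same entries as $U_{t+1}$, except that $Z_{i,n+1}$ is left out. By Lemma~\ref{lem:urn}, this is a uniformly random element of an urn of size $n+1$. Every $d_i$-subset of the urn is equally likely to remain, so the conditional mean of $U_t$ is $U_{t+1}$.

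Two choices of the omitted element leave samples of size $n$ that differ in one element. That element belongs to a fraction $d_i/n$ of the subsets, so the two values of $U_t$ differ by at most $c_i/n$. Finally,
\[
V_t-V_{t+1}=\frac{c_i^2}{n-\frac12}-\frac{c_i^2}{n+\frac12}\ge\frac{c_i^2}{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
Let $E_t=\exp\big(\lambda(U_t-\varphi(M))-\lambda^2V_t/8\big)$. Hoeffding's lemma~\cite{hoeffding} states that $\expe\, e^{\lambda(X-\expe X)}\le e^{\lambda^2\ell^2/8}$ if $X$ lies in an interval of length $\ell$. With Lemma~\ref{lem:step}, it gives $\expe(E_t\mid\cH_{t+1})\le E_{t+1}$. For each $T$, the sequence $E_T,E_{T-1},\dots,E_1$ is thus a nonnegative supermartingale, and Ville's maximal inequality yields
\[
\prob\Big(\max_{t\le T}E_t\ge e^x\Big)\le e^{-x}\,\expe E_T .
\]

Let $T\to\infty$. By recurrence, every $n_i(T)$ tends to infinity almost surely. So $V_T\to0$, and the empirical distribution of the first $n_i(T)$ entries of row $i$ converges to $M_{i\cdot}$ in total variation. Averaging $h$ with and without replacement differs by $O(\sum_id_i^2/n_i(T))$, so $U_T\to\varphi(M)$ almost surely. As $h$ is bounded, $\expe E_T\to1$. This proves~\eqref{eq:line}.

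Apply~\eqref{eq:line} with $\lambda=\pm\sqrt{8x/v}$. Except with probability $2e^{-x}$, we have
\[
|U_t-\varphi(M)|<\sqrt{vx/8}\,(1+V_t/v)\quad\text{for all }t.
\]
This gives~\eqref{eq:tail}. It also gives~\eqref{eq:epoch}, since $1+u\le3\sqrt{u/2}$ for $u\in[\frac12,2]$.
\end{proof}

\paragraph{Uniform soundness.}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The value $V_1$ is deterministic, and $V_t\le V_1$. For each $j\ge0$, apply~\eqref{eq:epoch} with $v=4^{-j}V_1/2$ and $x=\log(2(j+1)(j+2)/\delta)$. This covers all times with $j_t=j$, and the failure probabilities sum to $\delta$. Now use~\eqref{eq:fill}.
\end{proof}

\paragraph{Pointwise soundness.}
To remove the dependence on time, we show that only polynomially many scales $v$ have to be considered. These scales are random, but each becomes known before the samples to which it is applied are drawn.

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
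Fix $t$, write $n_i=n_i(t)$, and let $\gamma=\delta/(32k)$. Define
\[
e_i=\frac1{n_i}\sum_{r\le n_i}f_i(Z_{i,r})-\expe f_i(Z_{i,1}),
\qquad v_i=\frac{c_i^2}{n_i-\frac12}.
\]
Then $U_t-\varphi(M)=\sum_ie_i$ and $V_t=\sum_iv_i$.

\emph{Restarting.} Let $\tau$ be a finite stopping time of the path. Let $I\subseteq[k]$ and $v>0$ be determined by $S_1,\dots,S_\tau$, where no state of $I$ is visited before $\tau$. Given $S_1,\dots,S_\tau$, the path from $\tau$ on is an MC with matrix $M$. For $i\in I$ it has the same rows as the original path, and at its own time $\max\{t-\tau+1,1\}$ it has the same $n_i$. Hence \eqref{eq:tail} and~\eqref{eq:epoch} apply, with this $v$, to $\sum_{i\in I}e_i$ and $\sum_{i\in I}v_i$.

\emph{Predicting each count.} Let $T_i$ be the time of the first visit to $i$, and condition on the path up to $T_i$. Let $\nu_i\ge1$ be the largest integer such that $n_i\ge\nu_i$ has conditional probability at least $1-\gamma$. Put $L=\lceil\gamma^{-1}\log\gamma^{-1}\rceil$.

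The excursions from $i$ are i.i.d. By the maximality of $\nu_i$, a block of $\nu_i+1$ excursions has total length at most $t-T_i$ with probability less than $1-\gamma$. The event $n_i\ge L(\nu_i+1)$ requires this of $L$ disjoint blocks, so it has probability at most $(1-\gamma)^L\le\gamma$. Thus $\nu_i\le n_i<2L\nu_i$, except with probability $2\gamma$.

Let $u_i=c_i^2/(\nu_i-\frac12)$, and note that $4L\le\gamma^{-2}$ because $\gamma\le1/32$. Apply~\eqref{eq:tail} with $\tau=T_i$, $I=\{i\}$, $v=u_i$, and $x=2\gamma^{-2}$. Altogether, except with probability $3k\gamma$,
\begin{equation}\label{eq:crude}
\gamma^2u_i\le v_i\le u_i\quad\text{and}\quad|e_i|\le\sqrt{u_i}/\gamma\qquad\text{for all }i\in[k].
\end{equation}

\emph{Covering the scales.} List the monitored states as $i_1,\dots,i_k$ in the order of their first visits. Let $w_0=0$ and $w_r=\max_{s\le r}u_{i_s}$. Both $w_r$ and the set $\{i_r,\dots,i_k\}$ are determined at the stopping time $T_{i_r}$.

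The interval $W_r=[\gamma^2w_r,\gamma^{-6k}w_r]$ is covered by $\lceil8k\log_4\gamma^{-1}\rceil\le k/\gamma$ intervals of the form $[v/2,2v]$. Apply~\eqref{eq:epoch} to each of them, for every $r$, with $x=3\log\gamma^{-1}$. Except with probability $2k^2\gamma^2$, the following holds for all $r$:
\begin{equation}\label{eq:late}
\sum_{s\ge r}v_{i_s}\in W_r\quad\Longrightarrow\quad
\Big|\sum_{s\ge r}e_{i_s}\Big|\le\tfrac34\sqrt{3V_t\log\gamma^{-1}} .
\end{equation}

\emph{Conclusion.} Since $3k\gamma+2k^2\gamma^2<\delta$, we may assume \eqref{eq:crude} and~\eqref{eq:late}. Let $r$ be the last index with $w_r>\gamma^{-6}w_{r-1}$; the index $1$ qualifies. Then $w_r=u_{i_r}$ and $w_k\le\gamma^{-6(k-1)}w_r$. By~\eqref{eq:crude},
\[
\gamma^2w_r\le v_{i_r}\le\sum_{s\ge r}v_{i_s}\le kw_k\le\gamma^{-6k}w_r,
\]
so~\eqref{eq:late} applies. The states visited earlier contribute
\[
\sum_{s<r}|e_{i_s}|\le k\sqrt{w_{r-1}}/\gamma\le k\gamma^2\sqrt{w_r}\le k\gamma\sqrt{V_t}\le\sqrt{V_t}/32 .
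\]
The two contributions sum to at most $\frac43\sqrt{V_t\log\gamma^{-1}}$, and~\eqref{eq:fill} completes the proof.
\end{proof}

\section{Lower Bounds for Monitoring PSEs}

The term $\log k$ in Theorem~\ref{thm:pointwise} looks like an artifact of the union bounds in its proof. Our main lower bound shows that it is necessary.

\begin{theorem}\label{thm:lower}
For every $k\ge36$ there are a linear PSE with at most $k$ monitored states, a time $t$, and a finite family of finite, irreducible, aperiodic MCs with the following property. Suppose a monitor errs at time $t$ with probability at most $\delta\le1/12$ on each chain of the family. Then on one of these chains, with probability at least $1/2$, we have $B_t\le\sqrt{V_t}$ and the radius of $I_t$ is at least
\[
\tfrac1{14}\sqrt{V_t\log k}.
\]
\end{theorem}

\begin{corollary}[Solution of Problem~\ref{prob}]\label{cor:main}
For all $k\ge1$ and $\delta\le1/12$, we have $\kappa(k,\delta)=\Theta\big(\sqrt{\log(k/\delta)}\big)$, with absolute constants.
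\end{corollary}

Theorem~\ref{thm:lower} uses specially designed chains. A standard Bayesian argument shows that the quadrature term itself is needed on every transition graph with binary decisions.

\begin{proposition}\label{prop:every}
Let $M_p$, for $p\in(0,1)^k$, be MCs satisfying Assumption~\ref{ass} in which $i\in[k]$ moves to $y_i$ with probability $p_i$ and to $\bar y_i\ne y_i$ otherwise. Suppose the other rows and the initial distribution do not depend on $p$. Let $\varphi=\sum_ia_i\rho(y_i\mid i)$ with $a_i\neq0$. If $m_i$ transitions out of $i$ have been observed by time $t$, of which $z_i$ led to $y_i$, put
\[
\bar p_i=\frac{z_i+1}{m_i+2},\qquad \sigma_t^2=\sum_i\frac{a_i^2\,\bar p_i(1-\bar p_i)}{m_i+3}.
\]
For uniformly random $p$ and every $t$, every $\delta$ pointwise sound monitor has radius at least $\sigma_t/4$ with probability at least $1-2\delta$.
\end{proposition}

Since $m_i\le n_i(t)+1$, we have $\sigma_t^2\ge\beta(1-\beta)V_t/10$ whenever all $\bar p_i$ lie in $[\beta,1-\beta]$.

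\subsection{Key Idea}

We want the chain to try many groups of states, find one whose sample is uninformative, and make this group dominate $V_t$ at the deadline $t$. For that, it must sample all groups of greater weight very often and leave the chosen group alone. But a fully observed chain forgets its choice as soon as it enters one of the other groups.

We store the choice in the \emph{time that remains until the deadline}. The groups are tried in order of increasing weight. Each informative sample triggers a delay that uses up almost all of the remaining time, and an uninformative sample skips the delay. The time then left is long enough to revisit every heavier group many times, but too short to revisit the chosen one.

\subsection{The Construction}

Let $b\ge2$ be the largest even integer with $3b\,6^{b/2}\le k$. Then $k<3(b+2)6^{b/2+1}\le e^{4b}$, so $b\ge\frac14\log k$. Put
\[
J=3\cdot6^{b/2},\qquad a_j=(2b)^{-j}\ \text{ for } j\in[J],\qquad K=a_J^{-2}.
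\]
The family has one chain $M_p$ for each $p\in\{\frac14,\frac34\}^J$. It uses integers $0=s_0<s_1<\dots<s_J$, which are chosen below.

\paragraph{Levels.}
Level $j\in[J]$ has $b$ monitored states $(j,1),\dots,(j,b)$ and is entered at $(j,1)$. State $(j,r)$ \emph{passes} with probability $p_j$ if $r$ is odd, and with probability $1-p_j$ if $r$ is even. Otherwise it \emph{fails}.

Passing leads to $(j,r+1)$, or to a state called the \emph{hub} if $r=b$. Failing leads into a deterministic corridor of fresh states, which we count as part of level $j$. The corridor reaches $(j-1,1)$ exactly $s_j-s_{j-1}$ steps after level $j$ was entered, where $(0,1)$ denotes the hub.

The hub moves to $(j,1)$ with probability $q_j=1/(20s_j)$ for each $j\in[J]$, and otherwise stays where it is. The initial state is $(J,1)$, and the deadline is $t=s_J+1$.

\paragraph{Time scales.}
Suppose $s_1,\dots,s_{j-1}$ have been chosen. The \emph{truncated chain} consists of the hub and the levels below $j$, with the hub's remaining probability placed on its self-loop. It is finite and irreducible, and there are finitely many $p$. So we can choose $s_j>2s_{j-1}+b$ such that the following holds for every $p$: started at the hub, with probability at least $0.9$ the truncated chain visits each of its monitored states more than $K$ times within $s_j-b$ steps.

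Since the $s_j$ at least double,
\begin{equation}\label{eq:escape}
\sum_{l\ge j}q_l\le\frac1{10s_j}\qquad\text{for all }j\in[J].
\end{equation}
In particular, the hub has a self-loop, and every $M_p$ is finite, irreducible, and aperiodic.

\paragraph{Specification.}
Let $y_{j,r}$ be the passing successor of $(j,r)$ if $r$ is odd, and its failing successor if $r$ is even. We monitor
\[
\varphi=\sum_{j=1}^J\sum_{r=1}^ba_j\,\rho\big(y_{j,r}\mid(j,r)\big),
\qquad\text{so that}\quad\varphi(M_p)=b\sum_{j=1}^Ja_jp_j .
\]
There are $Jb\le k$ monitored states, and those of level $j$ have weight $a_j$.

\subsection{Technical Proofs}

Let $A_j$ be the set of paths of length $t$ with the following properties:
\begin{itemize}
\item on the initial descent, each of the levels $J,\dots,j+1$ has a failure, and all states of level $j$ pass;
\item no level $l\ge j$ is entered afterwards;
\item every monitored state below level $j$ is visited more than $K$ times.
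\end{itemize}
These sets are disjoint and do not depend on $p$.

\begin{lemma}\label{lem:likely}
Under every $M_p$, we have $\prob(A_1\cup\dots\cup A_J)\ge3/4$.
\end{lemma}

\begin{proof}
All states of a level pass with probability $\pi=(3/16)^{b/2}\ge6^{-b/2}$, whatever $p$ is. So this happens at some level of the initial descent with probability at least $1-e^{-J\pi}\ge1-e^{-3}$.

Suppose it first happens at level $j$. That level was entered at time $t-s_j$, so the chain reaches the hub with $s_j-b$ steps left. From there we can couple it with the truncated chain until the hub selects a level $l\ge j$. By~\eqref{eq:escape}, this occurs before the deadline with probability at most $0.1$. Hence $A_j$ has conditional probability at least $0.8$, and $0.8(1-e^{-3})>3/4$.
\end{proof}

\begin{lemma}\label{lem:dominate}
On $A_j$, we have $2ba_j^2\le V_t\le3ba_j^2$ and $B_t\le a_j$.
\end{lemma}

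\begin{proof}
All monitored states of the levels $l\ge j$ have $n_i(t)=1$. Level $j$ thus contributes exactly $2ba_j^2$ to $V_t$, and the levels above it contribute at most $2ba_j^2/(4b^2-1)\le a_j^2$. Since $b\sum_la_l^2\le\frac12$, the levels below it contribute at most $\frac12/(K-\frac12)\le1/K\le a_j^2$. The total is at most $(2b+2)a_j^2\le3ba_j^2$.

Only states above level $j$ can be unready, so $B_t\le ba_j/(2b-1)\le a_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $p$ uniformly from $\{\frac14,\frac34\}^J$. The probability of a path in $A_j$ depends on $p_j$ only through the factor $(p_j(1-p_j))^{b/2}$, which is the same for both values of $p_j$. Given such a path, the other coordinates of $p$, and the monitor's random choices, $p_j$ is therefore still uniform.

The two corresponding values of $\varphi(M_p)$ differ by $ba_j/2$. So on $A_j$, an interval of radius less than $ba_j/4$ is wrong with conditional probability at least $1/2$. The monitor's total error probability is at most $\delta$, which gives
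\[
\sum_j\prob\big(A_j,\ \text{radius of }I_t<ba_j/4\big)\le2\delta .
\]
By Lemma~\ref{lem:likely}, with probability at least $3/4-2\delta\ge1/2$, some $A_j$ occurs and the radius is at least $ba_j/4$. By averaging, the same is true for some fixed $p$. On this event, Lemma~\ref{lem:dominate} gives $B_t\le\sqrt{V_t}$ and
\[
\frac{ba_j}4\ge\sqrt{\frac{bV_t}{48}}\ge\sqrt{\frac{V_t\log k}{192}}\ge\frac1{14}\sqrt{V_t\log k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:pointwise} gives the upper bound, and Theorem~\ref{thm:lower} gives $\kappa(k,\delta)\ge\frac1{28}\sqrt{\log k}$ for $k\ge36$. It remains to check the classical bound $\kappa(1,\delta)=\Omega(\sqrt{\log(1/\delta)})$.

Let the initial state $1$ move to $y$ with probability $p\in\{\frac14,\frac34\}$ and to $\bar y$ otherwise, and let both return to $1$. Take $\varphi=\rho(y\mid1)$ and $m=2\lfloor\log_6(1/(2\delta))\rfloor\ge2$. The path of length $2m+1$ whose decisions are $y,\bar y,y,\bar y,\dots$ has probability $(3/16)^{m/2}>2\delta$ for both values of $p$. A sound monitor therefore cannot always have radius below $1/4$ on it. On this path $B_t=0$ and $V_t=1/(m-\frac12)$, so $\kappa(1,\delta)\ge\frac14\sqrt{m-1/2}$.
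\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
The likelihood of a path is proportional to $\prod_ip_i^{z_i}(1-p_i)^{m_i-z_i}$. Given the path, the $p_i$ are thus independent beta variables with log-concave densities. Convolution preserves log-concavity, so $\varphi(M_p)$ has a log-concave conditional density, and its variance is $\sigma_t^2$. Such a density is bounded by $1/\sigma_t$~\cite[Lemma~5.5]{lv}. An interval of radius less than $\sigma_t/4$ is hence wrong with conditional probability at least $1/2$, and can be output with probability at most $2\delta$.
\end{proof}

\paragraph{Pointwise versus uniform soundness.}
Uniform soundness requires an iterated logarithm already for a single coin~\cite{farrell}, while pointwise soundness does not. In our construction this advantage disappears. On $A_j$ we have $V_1/V_t\le(2b)^{2J}$, so $j_t\le Jb\le k$. The uniformly sound monitor of Theorem~\ref{thm:uniform} then has radius $O(\sqrt{V_t\log(k/\delta)})$. For fixed $\delta$, this is within a constant factor of the lower bound for pointwise sound monitors.

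\section{Comparison with the Existing Approach}

\paragraph{Accuracy.}
For a linear PSE with equal weights and all states ready, the radius in~\cite{static} is proportional to $k/\sqrt{\min_in_i}$ and ours to $\sqrt{\sum_i1/n_i}$, ignoring logarithms. The ratio ranges from $\sqrt k$, for equal counts, to nearly $k$, when one state is much rarer than the others.

\paragraph{Reshuffling.}
The treatment of last exits also affects the soundness of~\cite[Algorithm~3]{static}. We recall that algorithm for PSEs in which each monitored state occurs in a single variable, used once.

For each monitored state, it keeps a \emph{pool} of the observed but unused successors, including the latest one. In each \emph{round} it draws one element uniformly without replacement from every pool, and evaluates $\varphi$ on the resulting indicators to obtain a value $Y_n$. After $n$ rounds it outputs the mean of $Y_1,\dots,Y_n$ with a radius $\varepsilon(n)\to0$. In both the pointwise and the uniform version, $\varepsilon(n)$ depends only on $n$, $\delta$, and the range of $\varphi$.

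The pseudocode does not say what happens at an empty pool. A draw may be \emph{eager}, made as soon as that pool is nonempty in the current round, or \emph{lazy}, made once all pools are nonempty. Our example covers both readings.

The correctness proof in~\cite{static} uses that a shuffled i.i.d.\ sequence is again i.i.d. This can fail when the length of the sequence depends on its entries. The resulting bias is small, but a PSE can amplify it.

\begin{theorem}\label{thm:shuffle}
Let $\varepsilon(n)\to0$ and $\eta>0$. There are a division-free PSE with range $[0,1]$, a finite irreducible MC, and a time $t$ at which the reshuffling monitor with radius $\varepsilon(n)$ is wrong with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Fix a multiple $R$ of $4$ such that $R\ge40/\eta$ and $\varepsilon(n)+1/n<1/2$ for all $n\ge R/4$.

\emph{The instance.} The states are $1,\dots,k+2$, and the chain starts at $1$. State $i\le k$ advances to $i+1$ with probability $q$ and loops otherwise. The transitions $k+1\to k+2\to1$ are deterministic. A \emph{lap} ends at each visit to $k+2$. Let $k=Lw$, split $[k]$ into blocks $C_1,\dots,C_L$ of size $w$, and take the tribes formula~\cite{tribes} with one extra factor:
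\[
\varphi=\rho(k+2\mid k+1)\cdot\Big(1-\prod_{l=1}^L\Big(1-\prod_{i\in C_l}\rho(i+1\mid i)\Big)\Big).
\]
Each lap adds exactly one element to the pool of $k+1$, and at least one to every other pool. So round $n$ ends exactly when lap $n$ does. The draws from pool $i\le k$ depend only on the sojourn lengths at $i$ and on the random choices made for that pool. They are therefore independent across $i$. Let $\theta_n$ be the probability that the draw in round $n$ is an advance. It does not depend on $i$ or $k$.

\emph{The bias.} Let $2\le n\le R$, and let $D$ be the event that no earlier draw from pool $i$ was an advance. On $D$, the $n$-th draw is made after exactly $r$ complete sojourns, where $r=n$ for lazy draws and $r=n-1$ for eager ones. If these sojourns have total length $G$, the pool contains $r$ advances among at most $G$ elements. Hence $\theta_n\ge\expe(\mathbf 1_D\,r/G)$.

Let $q\to0$. With probability tending to one, the first sojourn is longer than $q^{-1/2}$. In that case an eager first draw is a loop. Every other draw in the first $R$ rounds is from a pool with at least $q^{-1/2}-R$ elements, of which at most $R$ are advances. So $\prob(D)\to1$. Moreover, $qG$ converges in law to a $\mathrm{Gamma}(r,1)$ variable $\Gamma$. By Fatou's lemma,
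\[
\liminf_{q\to0}\frac{\theta_n}q\ge\expe\frac r\Gamma=\frac r{r-1}>1+\frac1R ,
\]
where the expectation is infinite for $r=1$. Fix $q\in(0,1)$ such that $\theta_n\ge q(1+1/R)$ for all $2\le n\le R$, under both readings.

\emph{Amplification.} Let $L=\lfloor q^{-w}/2\rfloor$. Then $\varphi(M)\le Lq^w\le1/2$. For $2\le n\le R$, however,
\[
\prob(Y_n=0)=(1-\theta_n^w)^L\le\exp\big(-Lq^w(1+1/R)^w\big)\longrightarrow0\quad\text{as }w\to\infty .
\]
Choose $w$ such that $Y_2=\dots=Y_R=1$ with probability at least $1-\eta/2$. On this event, for $R/4\le n\le R$, the output after $n$ rounds has lower end at least $1-1/n-\varepsilon(n)>1/2$, and so it is wrong.

The lap lengths are i.i.d.\ with mean $\mu=k/q+2$ and variance at most $\mu^2$. Let $t=\lceil R\mu/2\rceil$. By Chebyshev's inequality, the number of rounds completed at time $t$ lies outside $[R/4,R]$ with probability at most $4/R+16/R\le\eta/2$.
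\end{proof}

\paragraph{Restoring the range-based bound.}
For nonlinear PSEs such as this one, a radius based on the range can be smaller than one based on the weights. Our estimate satisfies such a bound as well. A union bound over $n=1,2,4,\dots$ in the next statement recovers the uniform rate claimed in~\cite{static}, up to a constant factor.

\begin{proposition}
If $h$ takes values in an interval of length $\sigma>0$, then for all integers $n\ge1$ and all $x>0$,
\[
\prob\Big(\exists t:\ N_i(t)>nd_i\text{ for all }i\in[k],\ \ |U_t-\varphi(M)|\ge\sigma\sqrt{x/(2n)}\Big)\le2e^{-x}.
\]
\end{proposition}

\begin{proof}
Split the first $nd_i$ entries of each row $i$ into $n$ blocks, and let $\overline Y$ be the mean of the $n$ independent values of $h$ on these blocks. By Lemma~\ref{lem:urn}, $U_t=\expe(\overline Y\mid\cH_t)$ whenever all $N_i(t)>nd_i$. At such times, Jensen's inequality bounds $e^{\lambda(U_t-\varphi(M))}$ by the reverse martingale $\expe(e^{\lambda(\overline Y-\varphi(M))}\mid\cH_t)$. By Hoeffding's lemma, its mean is at most $e^{\lambda^2\sigma^2/(8n)}$. Apply the maximal inequality with $\lambda=\pm\sqrt{8nx}/\sigma$.
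\end{proof}

\section{Conclusion}

We determined the best accuracy that pointwise sound monitors can guarantee for linear PSEs on fully observed Markov chains. Once the last exit from each state is held back, the errors of different states add in quadrature, with no assumption on mixing. Compared with independent samples, the remaining cost is that $\log(1/\delta)$ becomes $\log(k/\delta)$, and no monitor can avoid it.

Our $\log k$ lower bound uses geometrically decreasing weights, long corridors, and states of negligible total weight that are still unvisited at the deadline. We leave open whether it persists for equal weights, or once every monitored state has been visited. The optimal radius for nonlinear PSEs is also open.

\end{document}
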